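# Subtraction in Causal Effect Identification via Context-specific Independence Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Every causal effect identified by do-calculus has a formula made of sums, products and quotients. The CSI-calculus of Tikka, Hyttinen and Karvanen, which exploits context-specific independence (CSI) relations among binary variables, also has one rule that subtracts. We ask whether this rule is needed and what it costs. We give a seven-node graph in which the calculus identifies an effect that has no subtraction-free formula. We then give graphs with $O(n)$ nodes in which every derivation of the effect nests at least $2^n-2$ subtractions. The same construction shows that deciding whether the search of Tikka et al. succeeds is EXPTIME-complete, and that no sound deterministic procedure identifying everything the calculus identifies runs in time $2^{o(k)}$ on $k$ nodes. For the separation test used by that search, the depth bound and the completeness persist when every node has at most two parents, although identifiability is then in PSPACE.

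## 1 Introduction

An identifying formula expresses an interventional probability through observed ones. The back-door and front-door formulas [14], and all outputs of the ID algorithm [17], only add, multiply and divide. They therefore return positive values on positive inputs, and they amplify relative errors by a factor that does not depend on the data.

Context-specific independence (CSI) relations [4] allow a different kind of reasoning. Consider two clinics that run two tests, $R$ and $S$, on every patient. The first clinic randomizes the treatment of patients with a positive $R$. The second randomizes those whose tests disagree. Suppose that $S$ is related to $R$ but on its own carries no information about the outcome. The second clinic never randomizes a patient with two positive tests. Still, the response of this group can be obtained by *subtracting* the second clinic's discordant $R$-positives from the first clinic's $R$-positives. This determines the effect among the $S$-positives, and hence in the whole population.

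Tikka, Hyttinen and Karvanen [19] represent CSIs by labeled DAGs (LDAGs) [15]. They prove that deciding non-identifiability is NP-hard, and they give a sound calculus and an exhaustive search over it. Rule 5 of their calculus takes the difference of two probabilities. It has no counterpart in do-calculus, and none of the formulas in their examples contains a difference. Later methods also produce subtraction-free formulas. This holds for the complete algorithm of Mokhtarian et al. [13] for contexts formed by observed roots, and for the ID-CSI procedure of Chen and Darwiche [6]. Differences do occur with instruments and proxies [10, 12], but there they rest on monotonicity or rank assumptions. To our knowledge, it has not been asked whether independence relations in an LDAG can force subtraction, or how much of it.

We show that they can, so that every method with subtraction-free outputs is incomplete for LDAGs (Sec. 3). We then construct LDAGs in which the calculus solves an exponentially large linear system one unknown at a time (Sec. 4). The construction determines the worst-case number of nested subtractions up to the constant in the exponent (Sec. 5.1). It also gives the exact complexity of the search, and shows that no sound replacement of at least equal strength is subexponential (Sec. 5.2). For the separation test of [19], the depth bound and the complexity are the same with two parents per node (Sec. 5.3). Limitations are discussed in Sec. 6. All proofs are in the supplementary material at the end.

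## 2 Preliminaries: Labeled DAGs and CSI-calculus

We use the setting of [19]. An LDAG has $k$ binary nodes, of which $\mathbf W$ are observed. The label of an edge $U\to V$ is a set of assignments to the other parents of $V$, under which $V$ does not depend on $U$. The symbol $*$ stands for either value. A *model* is a choice of positive conditional probability tables (CPTs) that respects the labels. The effect $P(Y\mid \mathrm{do}(X))$ is *identifiable* if all models with the same $P(\mathbf W)$ agree on it. We call an LDAG *simple* if each nonempty label is a single assignment to a single observed variable. All LDAGs constructed below are regular and maximal in the sense of [15].

Each node $V$ is given an intervention node $I_V$, and $I_V=1$ cuts the other edges into $V$. Thus $P(Y\mid\mathrm{do}(X))=P(Y\mid X,I_X=1)$. Intervention nodes that are not displayed are passive. We extend a model to this augmented LDAG by making each $I_V$ uniform, and $V$ uniform when $I_V=1$.

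A *term* is a conditional probability $P(\alpha\mid\beta)$, where $\alpha$ and $\beta$ list variables that are either free or fixed to a value. Table 1 gives the rules of the calculus.

| Rule | Conclusion and premises |
|---|---|
| 1 | $P(\alpha\mid\alpha',\beta)=P(\alpha\mid\beta)$, in either direction, if the variables of $\alpha$ and $\alpha'$ are independent given $\beta$ |
| 2 | $P(\alpha\mid\beta)=\sum_{\mathbf Z}P(\alpha,\mathbf Z\mid\beta)$ |
| 3 | $P(\mathbf Y\mid\alpha,\beta)=P(\mathbf Y,\alpha\mid\beta)/\sum_{\mathbf Y}P(\mathbf Y,\alpha\mid\beta)$ |
| 4 | $P(\alpha,\alpha'\mid\beta)=P(\alpha\mid\alpha',\beta)\,P(\alpha'\mid\beta)$ |
| 5 | $P(\alpha,Z=1-z\mid\beta)=P(\alpha\mid\beta)-P(\alpha,Z=z\mid\beta)$ |
| 6 | $P(\alpha,Z\mid\beta)$ from $P(\alpha,Z=0\mid\beta)$ and $P(\alpha,Z=1\mid\beta)$ |
| 7, 8 | Fix the value of a free variable to the left (7) or right (8) of the bar |

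*Table 1: The rules of CSI-calculus [19].*

Rule 1 needs a way to certify independence. The basic criterion is *CSI-separation* [4]: d-separation after deleting the edges whose labels are satisfied by the context. By a *separation test* we mean any criterion that accepts all CSI-separations and accepts only statements true in every model. The search of [19] succeeds exactly when the effect is derivable under the test of its Sec. 5.1.

A *derivation* is a sequence of terms that starts from $P(\mathbf W)$ and obtains each new term from earlier ones by a rule. Drawing edges from premises to conclusions makes it a DAG, as in [18, 19]. Its *subtraction depth* is the largest number of applications of Rule 5 on a directed path to the target. A formula is *subtraction-free* if it is built from entries of $P(\mathbf W)$ and positive constants by addition, multiplication and division. A derivation without Rule 5 yields such a formula.

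## 3 A Causal Effect That Requires Subtraction

The two clinics are described by the LDAG of Table 2, where $Z$ is the clinic and $H,K$ are latent.

| Node | $Z,H,K$ | $S$ | $R$ | $X$ | $Y$ |
|---|---|---|---|---|---|
| Parents | none | $Z,K$ | $K,H$ | $Z,S,R,H$ | $X,H$ |

*Table 2: The only labeled edge is $H\to X$, with the label $ZSR=0{*}1,\ 101,\ 110$.*

Write $q_{zsr}=P(Y\mid X,z,s,r)\,P(s,r\mid z)$.

**Theorem 1.** *In the LDAG of Table 2, CSI-calculus with CSI-separation derives*
$$P(Y\mid\mathrm{do}(X))=\frac{q_{001}+q_{011}-q_{101}+q_{110}}{P(S=1\mid Z=1)}.\tag{1}$$
*No subtraction-free formula equals $P(Y=1\mid\mathrm{do}(X=1))$ in all models. In particular, Rule 5 is needed under every separation test.*

The graph has seven nodes, two of them latent, so it is as small as the smallest graphs in the simulations of [19]. The necessity of individual rules was examined for the related do-search procedure by switching them off [20]. Theorem 1 excludes all subtraction-free formulas, however they are found. It is similar in spirit to the result of Kivva et al. [11], who show that do-calculus is incomplete for general inputs by finding an identifiable quantity that is not rational. Our effect is rational, and the obstruction is a sign. Restrictions on subtraction have long been studied in algebraic complexity [8, 21].

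## 4 A Construction for Long Derivations

The example uses one subtraction. We now iterate the idea, with observed covariates serving as addresses for exponentially many unknown probabilities.

### 4.1 Gate Systems

A *gate system* $\Sigma$ on the addresses $\{0,1\}^n$ consists of a *ground set* $O$, a *target* address $t$, and a set $\mathcal G$ of *gates*. A gate is a triple $c=(a_1,a_2,a_3)$ of distinct addresses. The sets $O$ and $\mathcal G$ are given by Boolean formulas, and $|\Sigma|$ is $n$ plus the sizes of these formulas. Gate $c$ stands for the equation
$$u_{a_3}=s_c\,u_{a_1}+u_{a_2},\tag{2}$$
where the coefficient $s_c$ will be a probability in the model. The *closure* of $\Sigma$ is the smallest set that contains $O$ and that contains the third address of a gate whenever it contains the other two.

### 4.2 From Gate Systems to LDAGs

Table 3 gives the main nodes of the LDAG $G(\Sigma)$. The *covariates* are $\mathbf A,\mathbf C,R,B_1,B_2,S,B_3$. The observed nodes are the covariates, $X$ and $Y$.

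| Node | Parents |
|---|---|
| $\mathbf A$ ($n$ nodes), $\mathbf C$ ($3n$ nodes) | none |
| $H$, and $\mathbf K_1,\dots,\mathbf K_4$ ($3n+1$ nodes each) | none |
| $B_1$ | $\mathbf C,H,\mathbf K_1$ |
| $B_2$ | $\mathbf C,H,\mathbf K_2,B_1$ |
| $S$ | $\mathbf C,\mathbf K_3$ |
| $B_3$ | $\mathbf C,H,\mathbf K_4,B_1,B_2,S$ |
| $R$ | $\mathbf A,H,\mathbf K_1,\dots,\mathbf K_4$ |
| $X$ | all covariates, and the switch output $U$ |
| $Y$ | $X,H$ |

*Table 3: The LDAG $G(\Sigma)$ apart from its switch network.*

Call $b=(b_1,b_2,s,b_3)$ *consistent* if $b_1b_2=0$ and $b_3=sb_1+b_2$. Let $E$ be the set of covariate values $v=(a,c,r,b)$ that satisfy one of the following:

- **(E1)** $c=0$, $a\in O$ and $r=1$;
- **(E2)** $c=0$, $a=t$ and $r=0$;
- **(E3)** $c\in\mathcal G$ and $b$ is inconsistent;
- **(E4)** $c=(a_1,a_2,a_3)\in\mathcal G$, and $a=a_i$ and $r\ne b_i$ for some $i$.

The all-zero triple $c=0$ is never a gate. The set $E$ is defined by a formula of size $O(|\Sigma|)$, which we write with binary $\wedge$ and $\vee$ over literals.

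The treatment will be unconfounded on $E$. This is arranged by a *switch network* of latent nodes, with input $H$ and output $U$, built by recursion on the formula:

- A literal $V=j$ gives one node, whose parents are the input and $V$. The edge from the input has the label $V=j$.
- For $\psi\vee\psi'$, the output of the network of $\psi$ is the input of the network of $\psi'$.
- For $\psi\wedge\psi'$, both networks take the same input, and a new output node has their outputs as parents.

By induction, the context $v$ leaves a directed path from $H$ to $U$ through the switch nodes if and only if $v\notin E$. There are no other labels. Thus $G(\Sigma)$ is simple and has $O(|\Sigma|)$ nodes and edges.

### 4.3 Derivations and Countermodels

The unknown stored at address $a$ is $P(Y,R=1\mid a,\mathrm{do}(X))$. Condition (E4) links it to the gates that contain $a$, as in constraint system games [7]. Condition (E3) then imposes Eq. 2, up to observable terms, with $s_c=P(S=1\mid c)$.

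**Lemma 1.** *If $t$ is in the closure of $\Sigma$, then $P(Y\mid\mathrm{do}(X))$ is derivable in $G(\Sigma)$ with CSI-separation, with subtraction depth $O(|\mathcal G|)$.*

Conversely, a solution of the gate equations gives a perturbation of the effect that the data reveal only through the ground addresses.

**Lemma 2.** *Let $s_c\in(0,\frac12]$ for all $c\in\{0,1\}^{3n}$. Let the real numbers $u_a$ satisfy $u_t=1$ and Eq. 2 for every gate. For all sufficiently small $\delta>0$ there are models $M_\gamma$ of $G(\Sigma)$, for $|\gamma|\le\frac14$, with the following properties.*

*(a) Only the CPT of $Y$ depends on $\gamma$, it does so affinely, and $P_\gamma(Y=1\mid\mathrm{do}(X=1))=\frac12+\frac12\gamma\delta$.*

*(b) $|P_\gamma(\mathbf w)-P_0(\mathbf w)|\le 32\,|\gamma|\,\delta\,\max_{a\in O}|u_a|\cdot P_0(\mathbf w)$ for all $\mathbf w$.*

*(c) The probability of $S=1$ given its parents lies in $[s_c/2,\,3s_c/2]$. The CPTs of the switch nodes depend only on $\Sigma$. All other CPT entries lie in $[\frac18,\frac78]$.*

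*If all $s_c=\frac12$ and all $|u_a|\le1$, one can take $\delta=\Omega(2^{-12n})$, with $P_\gamma(\mathbf W)$ within an absolute constant factor of uniform.*

The proof first builds a signed distribution that vanishes on (E2)–(E4), and then adds a small multiple of it to a positive one. Signed distributions play a similar part in the study of no-signalling correlations [1].

## 5 The Cost of Identification

### 5.1 On Subtraction Depth

Identify addresses with the integers $0,\dots,L$, where $L=2^n-1$. Let $\Sigma_n$ have ground set $\{0,1\}$, target $L$, and the gates $(j+1,0,j)$ for $1\le j<L$. Put $G_n=G(\Sigma_n)$.

**Theorem 2.** *For $n\ge2$, the simple LDAG $G_n$ has $O(n)$ nodes, and $P(Y\mid\mathrm{do}(X))$ has a derivation of subtraction depth $O(2^n)$ using CSI-separation. Under every separation test, every derivation has subtraction depth at least $2^n-2$. In any LDAG with $k$ nodes, a derivable effect has a derivation with at most $49^k$ steps.*

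The worst-case subtraction depth on $k$ nodes is therefore $2^{\Theta(k)}$. The lower bound does not inspect the form of a derivation. When $S=1$ has probability $\varepsilon$, the effect amplifies relative errors in the data by order $\varepsilon^{-(L-1)}$. One subtraction can contribute at most order $\varepsilon^{-1}$, and each other rule contributes a constant. The bound thus survives the addition of any sound rules that combine terms without subtraction.

Relative error amplification was studied for ordinary causal graphs by Schulman and Srivastava [16] and Gordon et al. [9]. Here we use it to count proof steps. It also limits estimation, even when no observed configuration is unusually rare.

**Corollary 1.** *There is a constant $C$ with the following property for all $n\ge2$. Suppose an estimator is within $2^{-Cn}$ of $P(Y=1\mid\mathrm{do}(X=1))$ with probability at least $2/3$, in every model of $G_n$ whose observed probabilities are within a factor $C$ of uniform. Then it needs at least $2^{2^n-4}$ independent observations.*

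### 5.2 On Computational Complexity

Long derivations leave open whether a better algorithm could reach the same conclusions quickly. Call a set of instances *intermediate* if it contains every instance derivable with CSI-separation and contains only identifiable instances. Any sound procedure at least as strong as the calculus succeeds on an intermediate set.

**Theorem 3.** *Every intermediate set is EXPTIME-hard and cannot be decided in deterministic time $2^{o(k)}$, even on simple LDAGs. Whether the search of [19] succeeds can be decided in time $2^{O(k)}$, and is therefore EXPTIME-complete.*

No complexity assumption is used. The identifiable instances form one intermediate set, so the theorem strengthens the NP-hardness result of [19]. It also covers all sound but incomplete extensions of the calculus, about which the hardness of identifiability says nothing.

The reduction encodes an alternating Turing machine in a gate system. If the machine accepts, the target is in the closure. If it rejects, suitable coefficients $s_c$ make Eq. 2 solvable with $u=0$ on $O$ and $u_t=1$. This link between propagation and linear systems with free coefficients is the idea behind zero forcing [2].

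### 5.3 Graphs with Two Parents per Node

Some nodes of $G(\Sigma)$ have many parents, so the CPTs are exponentially large. For the test actually used by the search, this is not the source of the difficulty.

In a simple LDAG, call a separation test *graphical* if its accepted statements remain true for latent variables with arbitrary finite state spaces. Here a latent variable fixed in the context is read as ranging over all its states. CSI-separation and the test of [19] are graphical (Sec. F).

**Theorem 4.** *Consider simple LDAGs in which every node has at most two parents.*

*(a) For each $n\ge2$ there is one with $O(n)$ nodes in which $P(Y\mid\mathrm{do}(X))$ is derivable with CSI-separation, and every derivation under a graphical test has subtraction depth at least $2^n-2$.*

*(b) Derivability under any graphical test is EXPTIME-hard. For the test of [19] it is EXPTIME-complete.*

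*(c) Identifiability of $P(Y\mid\mathrm{do}(X))$ is in PSPACE.*

Unless PSPACE equals EXPTIME, the search on these graphs decides a strictly harder problem than the one it is meant to approximate. The reason is that binary models of a sparse graph have few parameters, whereas a derivation must also be valid for latent variables with many states.

## 6 Discussion and Conclusion

We studied the one rule of CSI-calculus that subtracts. It is indispensable already on seven nodes, it may have to be nested exponentially often, and exhaustive search over the calculus is optimal up to the constant in the exponent. For applications, a successful search does not guarantee the numerical behavior familiar from do-calculus. Eq. 1, for instance, can return zero on a strictly positive table.

Our bounds are worst-case bounds and say nothing about typical graphs. Theorem 2 counts subtractions whose results are again probabilities, as they are in the calculus. It does not bound the number of minus signs in an arbitrary rational expression. We have not characterized the LDAGs that need subtraction, and we do not know whether derivability without Rule 5 is easier to decide.

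## Supplementary Material

### A Basic Moves and Proof of Theorem 1

The following moves apply both to $G(\Sigma)$ and to Table 2. In Table 2 the covariates are $Z,S,R$, and $E$ is the label of $H\to X$. For assignments $\alpha,\beta$ to covariates, write
$$\langle\alpha\mid\beta\rangle=P(Y,\alpha\mid\beta,X,I_X=1).$$

**(M1)** *The term $P(\alpha\mid\beta,X,I_X=1)$ is derivable.* Rules 2, 3, 7 and 8 give $P(\alpha\mid\beta)$. No covariate descends from $I_X$, so Rule 1 inserts $I_X=1$. In this context $X$ has no parent except $I_X$, and its only child $Y$ is an unconditioned leaf. Rule 1 therefore inserts $X$.

**(M2)** *If $v=(\alpha,\beta)\in E$ assigns all covariates, then $\langle\alpha\mid\beta\rangle$ is derivable.* Consider the DAG specific to the context $v$. Delete the edges out of $X$ and out of the covariates, and then the switch nodes that are not ancestors of $X$. Since $v\in E$, this disconnects $I_X$ from $Y$. Hence $Y$ and $I_X$ are CSI-separated given $X$ and $v$. Rule 1 turns $P(Y\mid X,v)$ into $P(Y\mid X,v,I_X=1)$, and Rule 4 with (M1) finishes.

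**(M3)** *Any two of $\langle\alpha\mid\beta\rangle$, $\langle\alpha,V=0\mid\beta\rangle$ and $\langle\alpha,V=1\mid\beta\rangle$ give the third.* Use Rule 5, or Rules 6 and 2. In particular, $\langle\alpha\mid\beta\rangle$ is derivable without Rule 5 if every completion of $(\alpha,\beta)$ lies in $E$.

**(M4)** *If $Y$ and $S$ are CSI-separated given $\alpha,\beta,X,I_X=1$, then $\langle\alpha\mid\beta\rangle$ and $\langle\alpha,S=1\mid\beta\rangle$ are derivable from each other.* Condition by Rule 3, insert or delete $S=1$ by Rule 1, and multiply back by Rule 4 and (M1).

**Derivation of Eq. 1.** By (M2) and (M3) we obtain $\langle R=1\mid Z=0\rangle=q_{001}+q_{011}$, as well as $\langle S=0,R=1\mid Z=1\rangle=q_{101}$ and $\langle S=1,R=0\mid Z=1\rangle=q_{110}$.

Given $X$ and $I_X=1$, the pair $(Y,R)$ is separated from $Z$, because $S$ is an unconditioned collider. Rule 1 thus gives $\langle R=1\mid Z=1\rangle$. Subtracting $q_{101}$ and adding $q_{110}$ gives $\langle S=1\mid Z=1\rangle$. In the same context $Y$ is separated from $(S,Z)$, because $R$ is an unconditioned collider. Rules 3 and 1 now give Eq. 1.

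**No subtraction-free formula.** Such a formula equals $F_1/F_2$ for nonzero polynomials $F_1,F_2$ with nonnegative coefficients. Let $\theta$ be the vector of free CPT entries, and let $\tau(\theta)$ be $P(Y=1\mid\mathrm{do}(X=1))$. The polynomial identity $F_1(P_\theta)=\tau(\theta)F_2(P_\theta)$ holds on an open cube, hence for all real $\theta$. It suffices to find a real $\theta$ with $\tau(\theta)=0$ for which all entries of $P_\theta(\mathbf W)$ are positive. Choose $\theta$ as follows.

- The nodes $Z,H,K$ are uniform. The node $S$ is uniform if $Z=0$, and $S=K$ if $Z=1$.
- $P(R=1\mid K,H)=\frac14,\frac34,\frac12,\frac14$ for $KH=00,01,10,11$.
- $P(X=1\mid v,H)=\frac12$, except that it is $0$ when $H=0$ and $v\notin E$.
- $P(Y=1\mid X,H)=\frac12$, except that it is $-\frac12$ when $X=1$ and $H=0$.

Then $\tau(\theta)=0$. Put $p_h(v)=P(v\mid H=h)$, which is positive. The entries with $X=0$ or $Y=0$ are sums of nonnegative terms, and the term for $H=1$ is positive. The entry $(v,X=1,Y=1)$ equals $p_1(v)/8$ for $v\notin E$, and $(p_1(v)-p_0(v))/8$ for $v\in E$. The ratio $p_1/p_0$ is $4/3$ on $0{*}1$, $3$ on $101$, and $3/2$ on $110$. So all entries are positive. ∎

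### B Proof of Lemma 1

Given $X$ and $I_X=1$, the following CSI-separations hold:
$$(Y,R)\perp\mathbf C\mid\mathbf A,\qquad (Y,B_1,B_2,S,B_3)\perp\mathbf A\mid\mathbf C,\qquad (Y,B_1,B_2)\perp S\mid\mathbf C.\tag{3}$$
Indeed, the edges into $X$ are cut in this context. In the ancestral graph of the first statement $\mathbf C$ is isolated, and in that of the second $\mathbf A$ is isolated. In that of the third, $S$ and $\mathbf K_3$ are joined to the rest only through $\mathbf C$.

We show that $\langle R=1\mid a\rangle$ is derivable for every $a$ in the closure. Write $T\approx T'$ if each term is derivable from the other and $P(\mathbf W)$ with at most one application of Rule 5.

**Ground addresses.** For $a\in O$, (E1) and (M3) give $\langle R=1\mid a,\mathbf C=0\rangle$. The first statement of Eq. 3 removes $\mathbf C$.

**Entering and leaving a gate.** Let $c=(a_1,a_2,a_3)\in\mathcal G$ and $a=a_i$. By (E4), the terms $\langle R=1,B_i=0\mid a,c\rangle$ and $\langle R=0,B_i=1\mid a,c\rangle$ are derivable. By (M3) and Eq. 3,
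$$\langle R=1\mid a\rangle\approx\langle R=1\mid a,c\rangle\approx\langle R=1,B_i=1\mid a,c\rangle\approx\langle B_i=1\mid a,c\rangle\approx\langle B_i=1\mid c\rangle.$$

**Inside a gate.** Denote a term with condition $c$ by its pattern for $B_1B_2SB_3$. If every completion of a pattern is inconsistent, the term is derivable by (E3), (M3) and the second statement of Eq. 3. This applies to $11{*}{*}$, $1010$, $1001$, $11{*}1$, $01{*}0$ and $00{*}1$. Hence
$$\langle1{*}{*}{*}\rangle\approx\langle10{*}{*}\rangle\approx\langle101{*}\rangle\approx\langle1011\rangle\approx\langle10{*}1\rangle\approx\langle1{*}{*}1\rangle,$$
$$\langle{*}1{*}{*}\rangle\approx\langle01{*}{*}\rangle\approx\langle01{*}1\rangle\approx\langle0{*}{*}1\rangle.$$
The second step of the first line is (M4), by the third statement of Eq. 3. All other steps are (M3). By (M3) again, any two of $\langle1{*}{*}1\rangle$, $\langle0{*}{*}1\rangle$ and $\langle{*}{*}{*}1\rangle$ give the third. So any two of the three terms $\langle B_i=1\mid c\rangle$ give the third, with $O(1)$ subtractions.

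**The target.** We have now derived $\langle R=1\mid t\rangle$, using each gate at most once. Condition (E2) gives $\langle R=0\mid t\rangle$ in the same way as for ground addresses. Adding the two gives $P(Y\mid\mathbf A=t,X,I_X=1)$, and Rule 1 removes $\mathbf A$. ∎

### C Proof of Lemma 2

Constants in $O(\delta)$ may depend on $\Sigma$, $u$ and the $s_c$. Write $\sigma_c(1)=s_c$ and $\sigma_c(0)=1-s_c$.

**Step 1: a signed distribution.** For a gate $c=(a_1,a_2,a_3)$, put
$$\pi_c(1,0)=u_{a_1},\quad\pi_c(0,1)=u_{a_2},\quad\pi_c(1,1)=0,\quad\pi_c(0,0)=1-u_{a_1}-u_{a_2}.$$
For other $c$, let $\pi_c$ be the point mass at $(0,0)$. Define
$$\nu_c(b)=\pi_c(b_1,b_2)\,\sigma_c(s)\,\mathbf 1[b_3=sb_1+b_2].$$
This has total mass one. For a gate, the event $b_i=1$ has mass $u_{a_i}$; for $i=3$ this is Eq. 2. Now put
$$\mu(r,b\mid a,c)=\begin{cases}\nu_c(b)\,\mathbf 1[r=b_i]&\text{if }c\in\mathcal G\text{ and }a=a_i,\\ \nu_c(b)\,\big(ru_a+(1-r)(1-u_a)\big)&\text{otherwise.}\end{cases}$$
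The index $i$ is unique because the addresses of a gate are distinct. In both cases the marginal of $b$ is $\nu_c$, and the event $r=1$ has mass $u_a$. The function $\mu$ vanishes on (E3) and (E4), and also on (E2) since $u_t=1$.

Define
$$Q_0(r,b\mid a,c)=\sigma_c(s)/16,\qquad Q_1=(1-\delta)Q_0+\delta\mu.$$
On (E1) we have $|\mu|\le16|u_a|Q_0$. For small $\delta$, $Q_1$ is a positive distribution with $Q_1/Q_0=1+O(\delta)$. Under both $Q_h$:

- the marginal of $r$ does not depend on $c$;
- the marginal of $b$ does not depend on $a$;
- $s$ has the law $\sigma_c$ given $(b_1,b_2)$.

**Step 2: realizing $Q_h$ as the law given $H=h$.** Make all roots uniform. Write $(V_1,V_2,V_3,V_4)=(B_1,B_2,S,B_3)$, and let $p_{h,i}(v_i\mid v_{<i},c)$ be the successive conditionals of $Q_h(b\mid c)$. Note that $p_{h,3}=\sigma_c$ depends on neither $h$ nor $v_{<3}$.

Read $\mathbf K_i$ as a pair $(J_i,\zeta_i)\in\{0,1\}^{3n}\times\{\pm1\}$. With $\eta=\min_c s_c/2$, set
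$$P(V_i=1\mid\text{parents})=p_{h,i}(1\mid v_{<i},c)+\eta\,\mathbf 1[J_i=c]\,\zeta_i.$$
This respects Table 3. Averaging over the independent blocks $\mathbf K_i$ gives $b$ the law $Q_h(b\mid c)$.

For $H=0$ make $R$ uniform, which realizes $Q_0$. For $H=1$ set
$$P(R=1\mid\text{parents})=Q_1(R=1\mid a)+\sum_{c'}\ \sum_{\emptyset\ne\Lambda\subseteq\{1,2,3,4\}}\kappa_{a,c',\Lambda}\prod_{i\in\Lambda}\mathbf 1[J_i=c']\,\zeta_i,\tag{4}$$
with coefficients $\kappa$ to be chosen. The average over $\mathbf K_i$ of $P(v_i\mid\text{parents})\,\mathbf 1[J_i=c']\,\zeta_i$ is $\eta2^{-3n}(2v_i-1)\mathbf 1[c'=c]$. The law of $(r,b)$ given $a$, $c$ and $H=1$ is therefore
$$Q_1(r\mid a)\,Q_1(b\mid c)+(2r-1)\sum_{\Lambda\ne\emptyset}\kappa_{a,c,\Lambda}\,(\eta2^{-3n})^{|\Lambda|}\,\phi_{c,\Lambda}(b),$$
where
$$\phi_{c,\Lambda}(b)=\prod_{i\in\Lambda}(2v_i-1)\prod_{i\notin\Lambda}p_{1,i}(v_i\mid v_{<i},c).$$

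As $\delta\to0$, the sixteen functions $\phi_{c,\Lambda}$ converge to a tensor product basis of the functions on $\{0,1\}^4$. For small $\delta$ they thus form a basis with bounded inverse. Summing over $v_4,v_3,v_2,v_1$ in this order shows that $\phi_{c,\Lambda}$ has sum $1$ if $\Lambda=\emptyset$, and sum $0$ otherwise.

By the marginal properties of Step 1,
$$Q_1(r,b\mid a,c)-Q_1(r\mid a)\,Q_1(b\mid c)=(2r-1)D_{a,c}(b)$$
for a function $D_{a,c}=O(\delta)$ with sum zero. Its expansion in the basis has no $\Lambda=\emptyset$ term. Hence coefficients $\kappa=O(\delta)$ realize $Q_1$, and Eq. 4 equals $\frac12+O(\delta)$.

**Step 3: the treatment.** Let a literal node of the switch network output $0$ if its literal is true and copy its input otherwise. Let a conjunction node output the maximum of its parents. By induction, $U=H$ for $v\notin E$ and $U=0$ for $v\in E$.

Now flip the output of each of the $m$ switch nodes independently with probability $1/(4m)$. The CPTs become positive and still respect the labels. For $v\notin E$ we have $P(U=h\mid v,H=h)\ge\frac34$, so the channel from $H$ to $U$ has a bounded inverse.

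We can therefore choose the CPT of $X$, with entries $\frac12+O(\delta)$, so that $\xi(v,h)=P(X=1\mid v,H=h)$ satisfies
$$\xi(v,0)=\tfrac12,\qquad \xi(v,1)=\begin{cases}\frac12&\text{if }v\in E,\\[2pt] \dfrac{(1-\delta)\,Q_0}{2\,Q_1}&\text{if }v\notin E.\end{cases}$$

**Step 4: the outcome.** Let $P_\gamma(Y=1\mid X=0,H)=\frac12$, and
$$P_\gamma(Y=1\mid X=1,H=1)=\tfrac12+\gamma,\qquad P_\gamma(Y=1\mid X=1,H=0)=\tfrac12-(1-\delta)\gamma.$$
This gives (a), and (c) holds for small $\delta$. Observed probabilities with $X=0$ do not depend on $\gamma$. Those with $X=1$ differ from their values at $\gamma=0$ by
$$\pm P(a,c)\,\frac\gamma2\,\big(Q_1\,\xi(v,1)-(1-\delta)\,Q_0\,\xi(v,0)\big).$$
This is zero for $v\notin E$. For $v\in E$ it equals $\pm P(a,c)\gamma\delta\mu/4$, which is zero outside (E1). On (E1) we have $P_0(v,X=1,y)\ge P(a,c)Q_0/8$ and $|\mu|\le16|u_a|Q_0$. This gives (b).

Finally, suppose that all $s_c=\frac12$ and all $|u_a|\le1$. Then all constants above are absolute, except that $\kappa=O(2^{12n}\delta)$. For each $\Lambda$, at most one $c'$ contributes to Eq. 4. A small absolute multiple of $2^{-12n}$ is therefore a valid $\delta$. Since $Q_h=(1+O(\delta))/32$, $\xi=\frac12+O(\delta)$, and the entries for $Y$ lie in $[\frac14,\frac34]$, the observed distribution is within a constant factor of uniform. ∎

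### D Proofs of Theorem 2 and Corollary 1

**Size and upper bounds.** The relation $a_1=a_3+1$ has a formula of size $O(n)$. To see this, let $d_j$ be the exclusive or of the $j$th bits of $a_1$ and $a_3$. Require $d_0=1$, $d_{j+1}=d_j\wedge(a_3)_j$ for $j<n-1$, and $\neg(d_{n-1}\wedge(a_3)_{n-1})$. Hence $|\Sigma_n|=O(n)$. The closure contains $L$, so Lemma 1 applies.

In a general LDAG, each of the $2k$ nodes of the augmented graph is absent from a term, or appears on one of two sides as free, $0$ or $1$. There are thus at most $7^{2k}$ terms, and a shortest derivation repeats none.

**Lower bound.** Fix a derivation with $m$ steps and subtraction depth $D$. For $0<\varepsilon<\frac14$, apply Lemma 2 with
$$s_c=\varepsilon\ \text{ for all }c,\qquad u_0=0,\qquad u_j=\varepsilon^{L-j}\ \text{ for }1\le j\le L.$$
For a term $T$, let $\omega(T)$ be the maximum over its entries of $|\partial_\gamma\log T|$ at $\gamma=0$. Parts (a) and (b) give
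$$\omega(\text{target})\ge\delta,\qquad\omega(P(\mathbf W))\le32\,\delta\,\varepsilon^{L-1}.$$

By (c), every configuration of the augmented model has probability at least $c_n\varepsilon$, where $0<c_n\le1$ depends only on $n$. Every entry of every term is a conditional probability in this model, so it is also at least $c_n\varepsilon$.

Each step of the derivation is an identity in $\gamma$. Let $\omega$ be the largest value among its premises.

- Rules 1, 2, 6, 7 and 8 copy or add entries, so the conclusion has value at most $\omega$.
- Rules 3 and 4 give at most $2\omega$.
- For Rule 5, write $T=T'-T''$. Then $|\partial_\gamma T|\le(T'+T'')\omega\le2\omega$, so $\omega(T)\le2\omega/(c_n\varepsilon)$.

By induction along the derivation,
$$\delta\le2^m(c_n\varepsilon)^{-D}\cdot32\,\delta\,\varepsilon^{L-1}.$$
Cancel $\delta$ and let $\varepsilon\to0$. This forces $D\ge L-1=2^n-2$. ∎

**Proof of Corollary 1.** Use the same solution with $\varepsilon=\frac12$, and take $\delta=\Theta(2^{-12n})$ with $\delta\le\frac14$. The effects in $M_0$ and $M_{1/4}$ differ by $\delta/8$. By (b), their observed distributions are within total variation distance $2^{-(L-1)}$.

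For large enough $C$, both models qualify and $2^{-Cn}<\delta/16$. The estimator then distinguishes the two models, so the laws of the two samples are at distance at least $1/3$. Total variation is subadditive over independent observations. The sample size is therefore at least $2^{L-1}/3\ge2^{2^n-4}$. ∎

### E Proof of Theorem 3

We use the theorem of [5] that deterministic time $2^{O(m)}$ equals alternating space $O(m)$, where $m$ is the input length. Fix a one-tape alternating machine that uses linear space and in which each nonhalting configuration $e$ has two distinct successors $e^0,e^1$.

**Inferences.** Encode configurations cell by cell as strings of length $O(m)$. Each block of $e^j$ is a fixed function of three adjacent blocks of $e$. So the successor relations have formulas of size $O(m)$, as do the properties of being accepting, universal or existential.

The *atoms* are all strings of this length and one extra symbol $o$. An *inference* is a triple $(p,q,e)$ with $p\ne q$ that has one of two forms: $(e^0,e^1,e)$ with $e$ universal, or $(e^j,o,e)$ with $e$ existential.

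Let $\mathrm{Acc}$ be the smallest set that contains $o$ and the accepting strings, and that contains $e$ whenever it contains $p$ and $q$ for an inference $(p,q,e)$. Well-formed configurations have well-formed successors. Hence the machine accepts if and only if the initial configuration is in $\mathrm{Acc}$.

**The gate system.** Give each atom an address, and give each inference three private addresses $z,z',z''$, encoded by a tag and the triple $(p,q,e)$. The ground set consists of $o$ and the accepting strings. The target is the initial configuration. Each inference contributes four gates:
$$(p,q,z),\qquad(z,o,z'),\qquad(z,o,z''),\qquad(e,z',z'').$$
This system has $|\Sigma|=O(m)$ and is constructed in polynomial time.

**Accepted inputs.** If $p$ and $q$ are in the closure, the four gates add $z,z',z'',e$ in turn. The closure therefore contains $\mathrm{Acc}$, and Lemma 1 shows that the effect is derivable.

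**Rejected inputs.** Put $u_e=0$ for atoms in $\mathrm{Acc}$ and $u_e=1$ for the other atoms. For each inference, put $u_z=u_p/2+u_q$ and $u_{z'}=u_z/4$.

- If $u_e=0$, put $u_{z''}=u_z/4$ and give the four gates the coefficients $\frac12,\frac14,\frac14,\frac12$.
- If $u_e=1$, then $p$ or $q$ lies outside $\mathrm{Acc}$, so $u_z\in\{\frac12,1,\frac32\}$. Put $u_{z''}=u_z/2$ and use the coefficients $\frac12,\frac14,\frac12,u_z/4$.

Set $u=0$ at unused addresses and $s_c=\frac12$ for triples that are not gates. Eq. 2 holds for all gates, $u$ vanishes on $O$, and $u_t=1$. By Lemma 2, the models $M_0$ and $M_{1/4}$ have the same observed distribution and different effects. The effect is not identifiable.

**Conclusion.** Every intermediate set contains $G(\Sigma)$ exactly when the machine accepts. By padding, it is EXPTIME-hard. Since $G(\Sigma)$ has $k=O(m)$ nodes, a $2^{o(k)}$ algorithm would decide every language of time complexity $2^{O(m)}$ in time $2^{o(m)}$. This contradicts the time hierarchy theorem.

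For the upper bound, there are $2^{O(k)}$ terms and rule instances. The test of [19] is a recursion whose state is an independence statement together with the set of variables already used. There are $2^{O(k)}$ states, and each examines $2^{O(k)}$ sets and contexts. With caching, all derivable terms are found in time $2^{O(k)}$. ∎

### F Proof of Theorem 4

An *enlarged model* is a positive model in which the latent variables have arbitrary finite state spaces.

**The test of [19] is graphical.** In a simple LDAG and its augmentation, labels do not distinguish between values of latent variables. Neither do context-specific DAGs. Statements obtained from labels or CSI-separation therefore hold in enlarged models, for all values of the latent variables in the context.

The remaining steps of the test are case distinctions and [19, Theorem 3]. A case distinction over an observed or intervention variable is unchanged. One over a latent variable is covered by the previous paragraph. The cited theorem combines contraction, decomposition and intersection, which hold for all positive finite distributions.

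**Lifting derivations.** By induction on a derivation, only observed variables occur to the left of the bar. Rules 2–7 therefore sum over, split on, or move only observed variables. Read each latent variable to the right of the bar as ranging over all its states. Then Rules 2–8 remain identities in enlarged models, and so does Rule 1 under a graphical test. In particular, two enlarged models with the same $P(\mathbf W)$ agree on every derivable effect.

**Reducing the number of parents.** For each node $V$ of $G(\Sigma)$ with parents $V^1,\dots,V^d$ and $d>2$, add latent nodes $N_2,\dots,N_d$. With $N_1=V^1$, give $N_j$ the parents $N_{j-1}$ and $V^j$, and make $N_d$ the only parent of $V$. Call the result $G'(\Sigma)$.

This LDAG is simple, has $O(|\Sigma|)$ nodes, and has at most two parents per node. Each new node has one child, and no labeled edge is changed. The CSI-separations among the old nodes are thus preserved, and Lemma 1 holds for $G'(\Sigma)$.

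Every model of $G(\Sigma)$ is a marginal of an enlarged model of $G'(\Sigma)$. To see this, give $N_j$ the state space $\{0,1\}^j$. Let it copy $(N_{j-1},V^j)$ with probability $1-\lambda$ and be uniform otherwise. The channel from $(V^1,\dots,V^d)$ to $N_d$ is a stochastic matrix $\Pi_\lambda$ that tends to the identity as $\lambda\to0$. If $f$ is the vector of old probabilities of $V=1$, use $\Pi_\lambda^{-1}f$ as the new one. Its entries lie in $(0,1)$ for small $\lambda$.

**Proof of (a).** Apply this to the models of Sec. D. The node $Y$ has only two parents and is not modified. By Lemma 2(c), the vector $f$ has entries in $[\frac18,\frac78]$ for modified nodes other than $S$, and in $[\varepsilon/2,3\varepsilon/2]$ for $S$. A value of $\lambda$ depending only on $n$ keeps the new entries in $[\frac1{16},\frac{15}{16}]$ and $[\varepsilon/4,2\varepsilon]$, respectively. Every configuration of the augmented model thus has probability at least $c_n'\varepsilon$, with $c_n'>0$ independent of $\varepsilon$. The argument of Sec. D now applies to the lifted derivation.

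**Proof of (b).** Use the gate systems of Sec. E. Accepted inputs give derivable effects in $G'(\Sigma)$. Rejected inputs give two enlarged models with the same $P(\mathbf W)$ and different effects, so no derivation exists under a graphical test. The upper bound is that of Theorem 3.

**Proof of (c).** We use the following result of [3]: existential sentences over the reals can be decided in PSPACE when their terms may contain sums $\sum_{e\in\{0,1\}}$, provided that summation variables do not index the quantified variables.

A model with at most two parents per node has at most $4k$ parameters $\theta$. Each CPT entry is a polynomial of constant size in $\theta$ and the values of the node and its parents. Hence $P_\theta(\mathbf w)$ and $P_\theta(y\mid\mathrm{do}(x))$ have expressions of polynomial size with such sums. Non-identifiability states that there are $\theta,\theta'$, with entries in $(0,1)$ and satisfying the label equalities, such that
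$$\sum_{\mathbf w}\big(P_\theta(\mathbf w)-P_{\theta'}(\mathbf w)\big)^2=0\quad\text{and}\quad\sum_{x,y}\big(P_\theta(y\mid\mathrm{do}(x))-P_{\theta'}(y\mid\mathrm{do}(x))\big)^2>0.$$
This is a sentence of the required form, and PSPACE is closed under complement. ∎
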